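\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\gap}{\mathrm{gap}}

\title{Two-Stage Scheduling with Memory Constraints:\\
A Tight Quadratic Gap When I/O Dominates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computational DAG is often scheduled in two stages. The first stage fixes the
compute steps of each processor without knowing the cache size, and the second
adds the I/O operations. Papp, B\"ohnlein and Yzelman showed that solving both
stages optimally can lose a factor $\Omega(n)$ on an $n$-node DAG. We show that
for unit weights and any fixed number of processors, the worst-case loss is
$\Theta(n^2)$, and that no choice of first stage avoids it. This lower bound
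assumes that I/O dominates: computing is free, or cheaper than a transfer by a
sufficiently large polynomial factor. It holds even if the first stage plans
recomputations and the second stage has a cache larger by any constant factor.
For in-degree $\Delta\ge2$, the loss is $\Theta(\Delta n)$.

For unit weights and constant transfer cost, we prove that the earlier linear
bound is tight, while the best first stage loses $\Theta(\sqrt n)$. With
arbitrary memory weights, the loss of every first stage is unbounded on a DAG
with six nodes. All results assume zero synchronization cost, and hold for both
synchronous and asynchronous execution.
\end{abstract}

\section{Introduction}

Executing a computation on a parallel machine involves two kinds of decisions.
The operations, which form a Directed Acyclic Graph (DAG), have to be assigned to
processors and ordered. Their results also have to be moved between small private
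caches and a large shared memory. It is convenient to make these decisions one
after the other: a scheduler that ignores the cache size goes first, and a memory
manager then serves the schedule it receives.

Papp, B\"ohnlein and Yzelman~\cite{PBY} introduced the MBSP model to study both
decisions together. Their main theorem gives $n$-node DAGs on which this
two-stage approach is a factor $\Theta(n)$ from the optimum, although each stage
is solved optimally. This leaves open whether a linear loss is the worst possible,
and whether a better first stage could avoid it. Their example also has in-degree
$\Theta(n)$, and its gap disappears if the second stage gets twice as much cache.

We answer both questions. Our main theorem constructs a unit-weight DAG of
in-degree $\Delta$ and two cache sizes, such that \emph{every} possible output of
the first stage loses a factor $\Omega(\Delta n/P)$ at one of the two sizes. Here
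$P$ is the number of processors, and the second stage may use $K$ times as much
cache as the optimum, as long as $\Delta(KP)^{10}$ is at most a small constant
times $n$. For fixed $P$ and $K$, the loss is therefore quadratic on dense DAGs,
and already linear at in-degree $2$. A simple schedule matches the bound whenever
$P=O(\Delta)$.

The theorem requires the cost $g$ of a transfer to be polynomially larger than the
cost of a compute step. This includes the classical setting where only I/O is
counted. The example of~\cite{PBY} works with constant $g$, and we show that no
superlinear bound is possible there for unit weights and fixed $P$.
Table~\ref{tab} shows the resulting picture.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & Optimal for unlimited cache & Best possible first stage\\ \hline
Unit weights, constant $g\ge1$ & $\Theta(n)$ & $\Theta(\sqrt n)$\\
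Unit weights, worst $g\ge1$ & $\Theta(n^2)$ & $\Theta(n^2)$\\
Arbitrary memory weights, $g=1$ & unbounded & unbounded
\end{tabular}
\caption{Worst-case loss of the two-stage approach for fixed $P$. The lower bound
in the top left entry is the theorem of~\cite{PBY}. The other bounds are proved
here.}
\label{tab}
\end{table}

\subsubsection*{Paper organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model}
recalls the model. The main theorem is in Section~\ref{sec:two}.
Section~\ref{sec:further} treats small $g$, weighted DAGs, and a more powerful
second stage. Appendix~\ref{app} gives complete proofs.

\section{Related Work}\label{sec:related}

The red-blue pebble game of Hong and Kung~\cite{HK} is the standard model for the
I/O cost of a DAG. B\"ohnlein, Papp and Yzelman~\cite{BPY} extended it to several
processors, and MBSP~\cite{PBY} adds node weights and supersteps. The linear gap
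in~\cite{PBY} is based on the zipper gadget of Papp and Wattenhofer~\cite{PW}, a
chain whose nodes alternate between two groups of inputs. Our constructions also
use such chains. Lower bounds for greedy pebbling rules appear in~\cite{PW,BPY}.
A later study of replication~\cite{Repl} considers BSP scheduling without a memory
bound. We know of no earlier improvement of the linear gap.

Cache-oblivious algorithms~\cite{FLPR} show that for many specific problems, one
order of operations is good for all cache sizes. Some limits of this approach are
proved in~\cite{BF}. Giving an algorithm more cache than the optimum goes back to
Sleator and Tarjan~\cite{ST}. For weighted trees, Marchal \textit{et
al.}~\cite{MMSV} show that an order of minimum peak memory can be far from
I/O-optimal, and our weighted example is in the same spirit.

Apart from~\cite{PBY}, the closest work is by Bilardi and Peserico~\cite{BP}. For
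sequential machines with address-dependent access times, they exhibit
computations where every schedule is polynomially slower than the optimum on one
of two machines. The idea of playing two machines against each other is thus
theirs. Our contribution is the tight worst-case loss in MBSP, including its
dependence on the in-degree and its persistence under larger caches.

Our main proof borrows two techniques from black pebbling. Stacking levels so that
recomputation multiplies from level to level, and analyzing them through nested
time intervals, is classical~\cite{PTC,LT}. So is replacing a node of high
in-degree by a path; see e.g.~\cite{ABP}. We prove the versions that we need.

\section{Model definition}\label{sec:model}

We use the model of~\cite{PBY}. The input is a DAG with $n$ nodes, none of them
isolated. Each node $v$ has a compute weight $\omega(v)$ and a memory weight
$\mu(v)$, and \emph{unit weights} means $\omega\equiv\mu\equiv1$. We write
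$\Delta$ for an upper bound on the in-degree, with $2\le\Delta\le n$. There are
$P$ processors, each with a cache of size $r$, and moving one unit of data costs
$g\ge1$. As in the main theorem of~\cite{PBY}, the synchronization cost is $L=0$
throughout.

\subsection{Transition rules}

A node is \emph{red} on a processor if it is in that processor's cache, and
\emph{blue} if it is in the shared slow memory. At the start, exactly the sources
are blue and nothing is red. At the end, all sinks must be blue. A processor can
\begin{enumerate}
\item \emph{load} a blue node $v$, making it red, at cost $g\mu(v)$;
\item \emph{save} one of its red nodes $v$, making it blue, at cost $g\mu(v)$;
\item \emph{compute} a non-source node $v$ whose parents are all red on this
processor, making $v$ red, at cost $\omega(v)$;
\item \emph{delete} a node from its cache, for free.
\end{enumerate}
The first three rules remove no pebbles, and a node may be computed many times.
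The red nodes of a processor must always have total memory weight at most $r$. We
only consider \emph{feasible} sizes $r$, for which every non-source node fits into
the cache together with its parents.

\subsection{Schedules and their cost}

A schedule is a sequence of supersteps. Each has a compute phase, a save phase and
a load phase, in this order, with deletions allowed in the compute phase and
before the load phase. In the \emph{synchronous} cost, each phase contributes the
largest cost that any processor incurs in it. The \emph{asynchronous} cost is the
makespan when each processor runs at its own pace, and only waits for the values
it loads to be saved. It is at most the synchronous cost~\cite{PBY}.

Our results hold for both costs. For lower bounds, we only use that a schedule
costs at least as much as the steps of any single processor. For upper bounds, we
bound the synchronous cost. Any schedule can be \emph{serialized} into one valid
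sequence of steps by listing its phases in order. Conversely, a valid sequence of
steps gives a schedule with one step per superstep, whose cost is at most the sum
of the step costs. We write $\OPT(r)$ for the minimum cost with cache size $r$.

\section{The two-stage approach}\label{sec:two}

The \emph{plan} of a schedule lists, for each processor, the sequence of nodes it
computes. A node may occur repeatedly and on several processors. A
\emph{memory-oblivious first stage} is any rule that outputs the plan of some
valid schedule, given the whole instance except $r$. We put no limit on its
running time. The second stage then adds the loads, saves, deletions and superstep
boundaries optimally. Let $\cost(\pi,r)$ be the minimum cost of a schedule with
plan $\pi$ and cache size $r$, and let
\[
 \gap(\pi)=\sup_{r}\ \frac{\cost(\pi,r)}{\OPT(r)} .
\]
Since $\OPT(r)=\min_\pi\cost(\pi,r)$, the gap measures only the effect of choosing
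the plan before $r$ is known.

As in~\cite{PBY}, the second stage does not add, drop or reorder compute steps.
There it only splits the supersteps of the first stage, whereas we let it choose
them freely. This can only strengthen our lower bounds. The schedules in our upper
bounds on the gap can all be obtained by splitting.

We will repeatedly use the following simple bounds, which are essentially
from~\cite{BPY}.

\begin{lemma}\label{lem:basic}
With unit weights, $\OPT(r)\ge\max(g,n/P)$, and a plan $\pi$ with $T$ compute
steps in total has $\cost(\pi,r)\le2\Delta gT$. In particular,
$\OPT(r)\le2\Delta gn$.
\end{lemma}

\begin{proof}
Every source must be loaded and every other node computed, which gives the lower
bound. For the upper bound, serialize a schedule with plan $\pi$. For each of its
compute steps, load the parents, compute and save the node, and empty the cache.
This costs at most $(\Delta+1)g+1\le2\Delta g$ per compute step.
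\end{proof}

\subsection{Suboptimality of every first stage}

Our main result applies to all plans at once, and it lets the second stage use $K$
times as much cache as the optimum.

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ with the following property. Let $n$, $P$, $K$
and $\Delta\ge2$ be positive integers with $\Delta(KP)^{10}\le cn$. Then there are
a unit-weight DAG with $n$ nodes and in-degree at most $\Delta$, and feasible
cache sizes $r_1<r_2$, such that for every $g\ge n^{12}$ and every plan $\pi$,
\[
 \max_{i\in\{1,2\}}\ \frac{\cost(\pi,Kr_i)}{\OPT(r_i)}\ \ge\ c\cdot\frac{\Delta n}{P}.
\]
The same holds for $g=1$ if all compute weights are set to $0$.
\end{theorem}

\begin{proof}[Proof sketch]
The DAG has one source, one sink, and ten levels in between. Each level consists
of $k$ groups of $d$ items. An item depends on all earlier items of its group and
on one whole group of the level below, and consecutive items rotate through the
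lower groups. A long chain at the top cycles through the items of the last level.

A cache of size $r_2=11d$ holds one group from each level. This is enough to
recompute every value whenever it is needed, so $\OPT(r_2)=O(g)$. We choose $k$ so
that even a cache of size $Kr_2$ holds only a small part of one level.

Now consider any plan, executed with cache size $Kr_2$. If every stretch of the
top chain causes many loads, some processor performs $\Omega(\Delta n/P)$ loads,
and the plan is bad at $r_2$. Otherwise, some stretch is served mostly by
recomputation. The amount of recomputation then multiplies at each level, and the
plan must scan groups of the bottom level at least $(\Delta n)^2$ times.

These scans are part of the plan, so they also take place with cache size $Kr_1$,
where $r_1=\Delta+1$. There, each of them needs a load. Since
$\OPT(r_1)\le2\Delta gn$, the plan is bad at $r_1$. The full proof is in
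Appendix~\ref{app:main}.
\end{proof}

Randomization does not help. A random plan is bad at one of the two sizes with
probability at least $1/2$, so at that size its expected loss is at least
$c\Delta n/(2P)$.

\subsection{A matching upper bound}

\begin{lemma}\label{lem:upper}
Every unit-weight DAG has a plan $\pi$ with $\gap(\pi)\le\Delta n/P+4n$ for all
$g\ge1$. The same holds if all compute weights are set to $0$.
\end{lemma}

\begin{proof}
Cut a topological order of the non-source nodes into batches of $P$ nodes, the
last possibly smaller. Give the $j$-th node of each batch to processor $j$. At the
start of a batch, the processors empty their caches, and in parallel they load
those parents of their nodes that lie outside the batch. This costs at most
$\Delta g$. Then each node of the batch gets one superstep, in which it is
computed, saved, and loaded by the processors that need it in this batch. A cache
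only ever holds one node and its parents. The total cost is at most
$\lceil n/P\rceil\Delta g+3gn\le(\Delta n/P+4n)g$, and $\OPT(r)\ge g$.
\end{proof}

Hence Theorem~\ref{th:main} is tight whenever $P=O(\Delta)$. For fixed $P$ and
$K$, the worst-case loss of the best first stage is $\Theta(\Delta n)$, which is
$\Theta(n^2)$ if the in-degree is unrestricted. At $\Delta=2$ and fixed $P$, the
loss stays linear even with a cache that is larger by a factor $\Omega(n^{1/10})$.

\section{Further properties of the gap}\label{sec:further}

\subsection{The role of the transfer cost}

We first return to the first stage of~\cite{PBY}. Call a plan \emph{BSP-optimal}
if it minimizes $\cost(\pi,\infty)$ and no processor computes a node twice. Such a
plan exists, as repetitions are useless with an unlimited cache. For these plans,
we can determine the worst case for every $g$.

\begin{theorem}\label{th:bsp}
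Fix $P$, and consider unit weights and any $g\ge1$. Every BSP-optimal plan has gap
$O(\Delta\min(g,n))$. Conversely, if $n\ge20P\Delta$, then some DAG with at most
$n$ nodes and in-degree at most $\Delta$ has a BSP-optimal plan with gap
$\Omega(\Delta\min(g,n))$.
\end{theorem}

So the linear bound of~\cite{PBY} is tight for constant $g$, and the quadratic gap
is reached at $g=n$. Unlike Theorem~\ref{th:main}, this lower bound relies on an
unfavorable choice among several BSP-optimal plans.

For constant $g$, a different first stage does much better, but it still loses a
polynomial factor.

\begin{theorem}\label{th:sqrt}
Fix $P$, and consider unit weights and any $g\ge1$. Every DAG has a plan with gap
$O(g\sqrt\Delta)$. Conversely, for all large $n$ there is a DAG with at most $n$
nodes on which every plan has gap $\Omega(\sqrt n)$.
\end{theorem}

The plan in the upper bound is derived from an optimal schedule for an
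intermediate cache size. We do not claim that it can be found in polynomial time.
The lower bound uses a grid of operations that should be traversed by rows for one
cache size, and by columns for another.

\subsection{Weighted DAGs}

With general memory weights, the gap is not bounded by any function of $n$, $P$
and $g$.

\begin{theorem}\label{th:weights}
Let $g=1$ and $\omega\equiv1$. There is a DAG with six nodes and in-degree $2$
that admits, for every integer $Z\ge2$, positive integer memory weights such that
every plan on any number of processors has gap at least $Z/7$.
\end{theorem}

\subsection{Recomputation in the second stage}

Finally, the superlinear gaps depend on the compute steps being fixed. If the
second stage may insert further compute steps, a linear bound holds even with
weights.

\begin{lemma}\label{lem:recomp}
Consider arbitrary weights, $P$ and $g$, and a plan $\pi$ that computes each
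non-source node once. For every $r$, there is a schedule of cost at most
$2n\cdot\OPT(r)$ whose plan contains $\pi$ as a subsequence on each processor.
\end{lemma}

\section{Conclusion}

When I/O dominates, fixing the compute steps before the cache size is known costs
a factor $\Theta(n^2)$ in the worst case, for unit weights and fixed $P$. Neither
a better first stage nor a constant factor of extra cache changes this, but
letting the second stage recompute values does.

We did not optimize the exponents $10$ and $12$ in Theorem~\ref{th:main}. It
remains open how exactly the loss of the best first stage grows from $\sqrt n$ to
$n^2$ as $g$ increases.

\appendix

\section{Proof details}\label{app}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsubsection*{Parameters}
Set
\[
 b=\Delta-1,\quad \sigma=11K,\quad k=54\sigma P,\quad
 y=\left\lfloor\sqrt{\frac{n}{60k^3b}}\right\rfloor,\quad
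 d=kby,\quad \beta=\frac{\sigma d}{k^2}=\frac{by}{54P}.
\]
Since $k=594KP$ and $\Delta(KP)^{10}\le cn$, we have $y\ge1$ if $c$ is small
enough. Then $y^2\ge n/(240k^3b)$. Using $b\ge\Delta/2$ and
$(KP)^5\le\sqrt{cn}$, we get
\[
 \beta^2\ \ge\ c_0\,\frac{\Delta n}{(KP)^5}\ \ge\ c_0\sqrt{\frac{\Delta n}{c}}
\]
for an absolute constant $c_0>0$. We fix $c\le\min(c_0^2,1/1296)$ small enough
that $y\ge1$. Then
\begin{equation}\label{eq:beta}
 \beta^8\ge(\Delta n)^2 .
\end{equation}
The two cache sizes are $r_1=\Delta+1$ and $r_2=11d$. As $r_1\le3b$ and
$d\ge kb$, we have
\begin{equation}\label{eq:sizes}
 Kr_1<d\qquad\text{and}\qquad Kr_2=\sigma d .
\end{equation}

\subsubsection*{The construction}
An \emph{item} is a triple $(i,a,j)$ with level $i\in\{0,\dots,9\}$, group number
$a\in\{0,\dots,k-1\}$ and index $j\in\{1,\dots,d\}$. The $d$ items with the same
$i$ and $a$ form the \emph{group} $(i,a)$. The DAG has a single source $s$, and a
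separate directed path for each item. The last node of this path is the
\emph{head} of the item. The path of $(i,a,j)$ consists of three consecutive
parts.
\begin{enumerate}
\item A start node, whose only parent is $s$.
\item The \emph{own part}. List the heads of $(i,a,1),\dots,(i,a,j-1)$ in this
order, and cut the list into blocks of size $b$, the last possibly smaller. For
each block in order, append a node whose parents are this block and the previous
node of the path.
\item The \emph{lower part}, present only if $i\ge1$. It is built in the same way
from the heads of all $d$ items of group $(i-1,\,j\bmod k)$, listed by increasing
index.
\end{enumerate}
Each path has at most $1+2d/b\le3d/b$ nodes. All paths together therefore have at
most $30kd^2/b=30k^3by^2\le n/2$ nodes.

The remaining $M\ge n/2-1$ nodes form the \emph{top chain} $z_1,\dots,z_M$. Cut
the heads of each group of level $9$ into blocks of size $b$. This gives $u=kd/b$
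blocks $B_0,\dots,B_{u-1}$. The parents of $z_t$ are the nodes of $B_{t\bmod u}$,
and also $z_{t-1}$ if $t>1$. Let $w=\lfloor M/u\rfloor$. Since $u=k^2y\le n/60$,
\begin{equation}\label{eq:wu}
 wu\ge n/4 .
\end{equation}

All in-degrees are at most $b+1=\Delta$, so $r_1$ and $r_2$ are feasible. Every
head has a child, because $d\ge k$ and $M\ge u$. Hence $z_M$ is the only sink.

\subsubsection*{The optimum for the larger cache}

\begin{lemma}\label{lem:opt}
$\OPT(r_2)\le3g$.
\end{lemma}

\begin{proof}
We use one processor, which loads $s$ and keeps it. The following procedure
$\textsc{Fill}(i,a)$ makes all heads of group $(i,a)$ red. For $j=1,\dots,d$, it
first calls $\textsc{Fill}(i-1,\,j\bmod k)$ if $i\ge1$. It then computes along the
path of $(i,a,j)$, deleting each node of the path once the next one is computed.
Finally, it deletes the heads of level $i-1$.

For $t=1,\dots,M$, we call $\textsc{Fill}$ on the group containing
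$B_{t\bmod u}$, compute $z_t$, and delete $z_{t-1}$ and the heads of level $9$. At
the end, we save $z_M$.

The cache holds at most $d$ heads per level, two further path nodes, two nodes of
the top chain, and $s$. These are at most $10d+5\le r_2$ nodes. A call at level
$9$ traverses $d+d^2+\dots+d^{10}\le2d^{10}$ paths. As $d\le n/2$, there are at
most $n(1+2nd^{10})\le n^{12}$ compute steps. They cost at most $g$ in both
settings of the theorem, and there are only two I/O steps.
\end{proof}

\subsubsection*{Scanning a group needs space or loads}
The next two lemmas concern the steps of a single processor, and ``red'' refers to
this processor. A \emph{time} is a position between its steps. An item is
\emph{marked} at some time if a node of its path is red at that time. We will use
the following observation.
\begin{itemize}
\item[$(\ast)$] Suppose an item is unmarked at time $t$, its head is red at a
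later time $t'$, and no node of its path is loaded in between. Then all nodes of
its path are computed between $t$ and $t'$, and their first computations after $t$
occur in path order.
\end{itemize}
Indeed, in this period a node of the path can only become red by being computed,
which requires its predecessor to be red.

\begin{lemma}\label{lem:scan}
Let $h_1,\dots,h_d$ be the items of a group, ordered by index. Suppose that the
cache size is $R$, and that the head of $h_e$ is red at time $t_e$ for each $e$,
where $t_1\le\dots\le t_d$. Then the processor performs at least $d-R$ loads
between $t_1$ and $t_d$.
\end{lemma}

\begin{proof}
Call an item \emph{clean} if no node of its path is loaded between $t_1$ and
$t_d$. We prove the following claim by induction on $j$. If
$t'_1\le\dots\le t'_j$ are times in $[t_1,t_d]$ such that the head of $h_e$ is red
at $t'_e$ for all $e\le j$, then at some time in $[t'_1,t'_j]$, all clean items
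among $h_1,\dots,h_j$ are marked.

For $j=1$, take the time $t'_1$. Let $j>1$. If $h_j$ is not clean, or is marked
throughout $[t'_1,t'_j]$, we apply the induction hypothesis to
$t'_1,\dots,t'_{j-1}$.

Otherwise, let $t$ be the last time in $[t'_1,t'_j]$ at which $h_j$ is unmarked.
Then $t<t'_j$, and $h_j$ is marked throughout $(t,t'_j]$. By $(\ast)$, the nodes
in the own part of $h_j$ are computed in this period, for the first time in path
order. For $e<j$, consider the node of this part that has the head of $h_e$ as a
parent, and let $t''_e$ be the time right after its first computation in this
period. The head of $h_e$ is red at $t''_e$, and
$t<t''_1\le\dots\le t''_{j-1}\le t'_j$. The induction hypothesis gives a time in
$(t,t'_j]$ at which all clean items among $h_1,\dots,h_{j-1}$ are marked. Since
$h_j$ is also marked then, the claim follows.

The paths are disjoint, so the case $j=d$ shows that at most $R$ items of the
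group are clean. Each of the others accounts for a separate load.
\end{proof}

\subsubsection*{Avoiding loads multiplies recomputation}
Now consider a schedule with cache size $Kr_2=\sigma d$. An \emph{interval} is a
contiguous sequence of steps of one processor. It \emph{reads} an item if it
computes a child of the item's head. We call an interval
\begin{itemize}
\item \emph{cheap} if it contains at most $\sigma d$ loads, and
\item \emph{$i$-wide} if it reads at least $3i\sigma d$ distinct items of level
$i$.
\end{itemize}
Subintervals of a cheap interval are cheap. An item is \emph{fresh} in an interval
$I$ if it is read in $I$, it is unmarked at the start of $I$, and no node of its
path is loaded in $I$. Observation $(\ast)$ applies to every fresh item. At most
$\sigma d$ items are marked at the start of $I$, so
\begin{equation}\label{eq:fresh}
 \text{a cheap $i$-wide interval has at least $(3i-2)\sigma d$ fresh items of level $i$.}
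\end{equation}

\begin{lemma}\label{lem:branch}
For $2\le i\le9$, every cheap $i$-wide interval $I$ contains at least $\beta$
disjoint $(i-1)$-wide intervals.
\end{lemma}

\begin{proof}
By~\eqref{eq:fresh}, some group of level $i$ has at least $(3i-2)\sigma d/k$ fresh
items. Split this group into $d/k$ \emph{rows} of $k$ consecutive indices. Call a
row \emph{dense} if it has more than $3(i-1)\sigma$ fresh items. If there are $D$
dense rows, then
\[
 Dk+\frac dk\cdot3(i-1)\sigma\ \ge\ \frac{(3i-2)\sigma d}{k},
\]
and hence $D\ge\sigma d/k^2=\beta$.

For a fresh item $x$ of this group, let $\tau(x)$ be the first step of $I$ that
computes its head. Let $x'$ be a fresh item of the group with a smaller index than
$x$. Within $I$, the head of $x'$ is not red before $\tau(x')$, and it is a parent
of a node in the own part of $x$. This node is thus first computed after
$\tau(x')$. By $(\ast)$, the first computations in the lower part of $x$ come
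later still, so they all lie in $(\tau(x'),\tau(x)]$. In particular, $\tau$
increases with the index.

Take a dense row with fresh items $x_0,\dots,x_m$ in order of index, where
$m\ge3(i-1)\sigma$. The interval $(\tau(x_0),\tau(x_m)]$ computes the entire lower
parts of $x_1,\dots,x_m$. The indices of these items are distinct modulo $k$, so
the interval reads all items of $m$ different groups of level $i-1$. It is
therefore $(i-1)$-wide. Different rows give disjoint intervals, because $\tau$ is
increasing.
\end{proof}

\subsubsection*{Completing the proof}
Fix a plan $\pi$. Let $S_1$ and $S_2$ be cheapest schedules with plan $\pi$ for
cache sizes $Kr_1$ and $Kr_2$, respectively.

Serialize $S_2$. The first computations of $z_1,z_2,\dots$ occur in this order.
Split the first $wu$ of them into $w$ \emph{passes} of $u$ computations each. The
computations of a pass use distinct blocks $B_j$. Let $q=u/(2P)=27\sigma d/b$,
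which is an integer. Suppose that processor $p$ performs $u_p$ of the computations
of a pass. We form $\lfloor u_p/q\rfloor$ disjoint intervals on $p$, each spanning
$q$ consecutive ones. Each interval reads at least $qb=27\sigma d$ items of level
$9$, so it is $9$-wide. Moreover,
\[
 \sum_p\lfloor u_p/q\rfloor\ \ge\ u/q-P\ =\ P .
\]
Altogether, $S_2$ contains at least $Pw$ disjoint $9$-wide intervals.

\medskip\noindent\emph{Case 1: none of these intervals is cheap.}
Then $S_2$ has at least $Pw\sigma d$ loads. By~\eqref{eq:wu}, some processor
performs at least
\[
 w\sigma d=\frac{wub}{54P}\ \ge\ \frac{\Delta n}{432P}
\]
of them. With Lemma~\ref{lem:opt}, we get
$\cost(\pi,Kr_2)/\OPT(r_2)\ge\Delta n/(1296P)$.

\medskip\noindent\emph{Case 2: one of them is cheap.}
Let $p$ be its processor. Applying Lemma~\ref{lem:branch} for $i=9,8,\dots,2$
gives at least $\beta^8$ disjoint cheap $1$-wide intervals on $p$.
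By~\eqref{eq:fresh}, each has a fresh item of level $1$. By $(\ast)$, each
therefore contains compute steps for all nodes in the lower part of that item, in
path order. We call these compute steps a \emph{scan}. The scans lie in disjoint
stretches of the compute sequence of $p$.

Processor $p$ has the same compute sequence in $S_1$. Right after each step of a
scan, the heads in the corresponding block are red. These blocks list a whole
group of level $0$ in order of index. By Lemma~\ref{lem:scan}
and~\eqref{eq:sizes}, in $S_1$ processor $p$ performs at least $d-Kr_1\ge1$ loads
between the first and the last step of each scan. Hence
$\cost(\pi,Kr_1)\ge g(\Delta n)^2$ by~\eqref{eq:beta}.

Lemma~\ref{lem:basic} gives $\OPT(r_1)\le2\Delta gn$, and this remains true when
computing is free. Thus $\cost(\pi,Kr_1)/\OPT(r_1)\ge\Delta n/2$.

\medskip
In both cases, the ratio is at least $c\Delta n/P$. \qed

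\subsection{Proof of Theorem~\ref{th:bsp}}

A BSP-optimal plan has at most $Pn$ compute steps. By Lemma~\ref{lem:basic}, its
gap is at most $2\Delta gPn/\max(g,n/P)=O(\Delta\min(g,n))$.

For the lower bound, let $d=\Delta-1$ and $k=\lfloor(n/P-1)/(2d+1)\rfloor$. Then
$k\ge10$ and $kd=\Theta(n)$. The DAG consists of $P$ disjoint copies of the
following component. A source has $kd$ children, divided into $k$ groups of $d$
nodes. Each group has its own chain of $d$ nodes, with an edge from every node of
the group to every node of the chain. Finally, there is a collector chain of $k$
nodes, whose $a$-th node also has the end of the $a$-th chain as a parent. The DAG
has at most $n$ nodes and in-degree at most $\Delta$.

Let $r=\Delta+3$. Each processor can work through one copy group by group, keeping
the source and the latest collector node in its cache. It needs one load and one
save, so $\OPT(r)\le n+2g$.

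Now consider any plan that gives one copy to each processor, in any topological
order. With an unlimited cache, its cost is exactly a $1/P$ fraction of the total
cost of the unavoidable loads, computations and saves. It is thus BSP-optimal. Let
$\pi$ be such a plan that first computes all groups, then the first node of every
chain, then the second node of every chain, and so on, with the collector last.
Each of the $d$ rounds over the chains uses all $kd$ group nodes. Since
$r\le kd/2$, each round needs at least $kd/2$ loads. Therefore
\[
 \gap(\pi)\ \ge\ \frac{gkd^2/2}{n+2g}\ =\ \Omega(\Delta\min(g,n)),
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{th:sqrt}}

\subsubsection*{Upper bound}
With unit weights, it suffices to consider integer cache sizes. Suppose that $\pi$
computes each non-source node once. By Lemma~\ref{lem:basic}, it loses at most a
factor $2g\sqrt\Delta$ at every $r$ with $\OPT(r)>n\sqrt\Delta$. If all feasible
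$r$ are of this kind, we are done.

Otherwise, let $r^*$ be the smallest feasible size with
$\OPT(r^*)\le n\sqrt\Delta$, and serialize an optimal schedule for $r^*$. It has
at most $Pn\sqrt\Delta$ steps other than deletions. Save each node right after its
first computation, and replace all its later computations by loads. The result is
valid for cache size $r^*$ and costs at most $2gPn\sqrt\Delta$. Its plan $\pi$
computes each non-source node once, so the previous paragraph covers all $r<r^*$.
For $r\ge r^*$, we have $\OPT(r)\ge n/P$, so $\pi$ loses at most a factor
$2gP^2\sqrt\Delta$.

\subsubsection*{Lower bound}
Let $k=2P$ and $x=\lfloor\sqrt{n/(k+2)}\rfloor$, and assume $x\ge2k$. The sources
form disjoint sets: groups $H_0,\dots,H_{k-1}$ of size $x^2$, and sets
$X_1,\dots,X_x$ of size $x$. There are $x$ chains of $x$ nodes each. The $t$-th
node of chain $j$ has as parents its predecessor (if $t>1$), all of $X_j$, and all
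of $H_{t\bmod k}$. This gives $(k+2)x^2\le n$ nodes. Let
\[
 r_1=x^2+x+2,\qquad r_2=2x^2+x+2 .
\]

With cache size $r_1$, one processor can proceed by increasing $t$. It loads one
group for each $t$. For each chain node, it performs at most $x+1$ further loads
and one save. Hence $\OPT(r_1)=O(gx^3)$.

With cache size $r_2$, each processor permanently holds two of the groups, and the
chains are handled one at a time. All processors load $X_j$, and each node of
chain $j$ is computed by the processor holding its group and passed on through
slow memory. Hence $\OPT(r_2)=O(gx^2)$.

Fix a plan $\pi$, and serialize a cheapest schedule with plan $\pi$ and cache size
$r_2$. Each compute step uses exactly one group. Cut the sequence into
\emph{rounds}, ending a round as soon as it has used all $k$ groups. Let $m$ be
the number of complete rounds.

Suppose that $m>x^2/(4k^2)$. Since $k>P$, in each complete round some processor
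has two consecutive compute steps that use different groups. Consider these two
steps in any schedule with plan $\pi$ and cache size $r_1$. Right after the first,
the cache holds a group, a set $X_j$ and the computed node, which leaves room for
only one more node. So at least $x^2-1$ loads occur before the second. Hence
$\cost(\pi,r_1)\ge gm(x^2-1)/P=\Omega(gx^4)$.

Suppose instead that $m\le x^2/(4k^2)$. Any $k$ consecutive nodes of a chain use
all groups. So each round, including a final incomplete one, contains the first
computations of at most $k$ nodes of each chain. The complete rounds therefore
contain at least $x(x-k)\ge x^2/2$ first computations. If those in round $i$
belong to $m_i$ different chains, then $\sum_{i\le m}m_i\ge x^2/(2k)$. Round $i$
uses at least $kx^2+m_ix$ distinct sources. At its start, the caches together hold
at most $Pr_2\le kx^2+kx$ nodes, so it has at least $(m_i-k)x$ loads. The total
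number of loads is at least
\[
 \left(\frac{x^2}{2k}-km\right)x\ \ge\ \frac{x^3}{4k},
\]
and hence $\cost(\pi,r_2)=\Omega(gx^3)$.

In both cases, $\gap(\pi)=\Omega(x)=\Omega(\sqrt n)$. \qed

\subsection{Proof of Theorem~\ref{th:weights}}

The DAG consists of the two paths $s\to a\to h\to t$ and $s\to b\to u\to t$. The
memory weights are
\[
 \mu(s)=\mu(t)=1,\qquad \mu(b)=\mu(u)=Z,\qquad \mu(a)=2Z-1,\qquad \mu(h)=Z^2 .
\]
Let $r_2=Z^2+2Z$ and $r_1=r_2-1$. Both sizes are feasible.

In the following two schedules, we load $s$ once and delete every node after its
last use. With cache size $r_2$, we compute $a,h,b,u,t$ and save $t$, so
$\OPT(r_2)\le7$. With cache size $r_1$, we compute $b$ and $u$, save and delete
$u$, compute $a$ and $h$, load $u$, and compute and save $t$. So
$\OPT(r_1)\le2Z+7\le7Z$.

Fix a plan $\pi$ and a step in which some processor $p$ computes $t$. Take a
cheapest schedule with plan $\pi$ and cache size $r_2$. If $p$ ever loads $h$ or
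$u$, the cost is at least $Z$, and we are done.

Otherwise, consider the last computations of $h$ and of $u$ on $p$ before the
fixed step. Each of the two nodes stays red from that computation until $t$ is
computed. If $u$ came first, then $u$, $a$ and $h$ would be red together, with
total weight $Z^2+3Z-1>r_2$. So $h$ comes first, and this is a property of $\pi$.

With cache size $r_1$, node $h$ cannot be red at this last computation of $u$,
since $h$, $b$ and $u$ have total weight $r_2$. As $p$ does not compute $h$ again
before $t$, it has to load $h$. Hence $\cost(\pi,r_1)\ge Z^2\ge(Z/7)\cdot\OPT(r_1)$.
\qed

\subsection{Proof of Lemma~\ref{lem:recomp}}

Let $S$ be an optimal schedule for cache size $r$. We handle the non-source nodes
one at a time, in the order given by serializing a schedule with plan $\pi$. This
is a topological order.

Suppose that $\pi$ assigns the next node $v$ to processor $p$. Choose a processor
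$p'$ that computes $v$ in $S$, and take its steps before the first such
computation. Keep only the loads, computations and deletions of proper ancestors
of $v$. Starting with an empty cache, $p$ executes these steps and then computes
$v$. It saves $v$ if $v$ is saved anywhere in $S$, and then it empties its cache.

During this replay, the cache of $p$ holds exactly those proper ancestors of $v$
that $p'$ holds at the corresponding time in $S$. So the memory bound is
respected. All compute steps are valid, since the parents of an ancestor are
ancestors too. Every loaded node is either a source, or a proper ancestor of $v$
that is saved in $S$, and such a node has already been handled and saved. All
sinks are saved, because $S$ saves them.

The replay and the computation of $v$ cost at most $\OPT(r)$ together, and so does
the possible save of $v$. Summing over all nodes gives the bound. \qed

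\end{document}
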